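\documentclass[aps,pra,twocolumn,amsfonts,amsmath,floatfix]{revtex4}
\usepackage{amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How many qubits must be read out to estimate a sparse many-body Hamiltonian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of an $n$-qubit Hamiltonian of norm at most $\Lambda$ with at most $s\ge2$ unknown Pauli terms, each acting on at most $k$ qubits. Every shot prepares a product state, lets it evolve without control or ancillas, and measures $\ell$ qubits. For fixed $\ell$ and coefficient accuracy $\epsilon<\Lambda/s$, we prove that the optimal number of adaptive shots is $\exp\Theta(\min\{k,s^{1/\lfloor\ell/2\rfloor}\})$, up to factors polynomial in $n$, $s$ and $\Lambda/\epsilon$. With single-qubit readout, two terms already make the cost exponential in $k$. With two-qubit readout, the dependence on $k$ saturates. For unrestricted weight, $s=n^{\Theta(1)}$ and inverse-polynomial $\epsilon/\Lambda<1/s$, polynomially many shots suffice if and only if $\ell=\Omega(\log n)$, whether or not entangled inputs are allowed. The algorithm uses the second order of the short-time dynamics and tolerates a polynomially small tail of further terms. The lower bounds come from error-correcting codes and hold for all evolution times.
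\end{abstract}
\maketitle

\section{Introduction}

The interactions in a quantum device are usually inferred from observables that involve a few particles. This is natural when the interactions are few-body too. However, perturbative expansions and Jordan-Wigner transformations produce Hamiltonians whose terms are few in number but act on many qubits. One would like to know whether sparsity alone makes such a Hamiltonian accessible to few-body measurements.

Shabani, Mohseni, Lloyd, Kosut and Rabitz \cite{Shabani} proposed estimating a nearly sparse Hamiltonian by compressed sensing from local preparations and local measurements. Their guarantee is conditional on a restricted isometry property of the first-order response. Their simulations use four spins, and the readout they specify is a single-qubit Pauli operator. Tu \emph{et al.} \cite{Tu} found numerically that the response becomes ill conditioned as qubits are added, and proposed rescaling its columns. This leaves two questions. (1) Is the difficulty caused by the linearization and the decoder, or by the small number of qubits that are read out? (2) In the latter case, what does each additional qubit of readout buy?

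Later work has mostly treated the two ends of this problem. For $k$-body Hamiltonians, short-time methods \cite{Zubida,Franca} and compressed sensing with control pulses \cite{Ma} are efficient when $k$ is small. With fast control, one measurable qubit suffices for bounded-degree two-body models with a connected backbone of reference couplings \cite{Liu}. For terms of arbitrary weight, the efficient methods known to us read out the whole register or use ancillas or control \cite{Yu,Zhao,Abbas,Zhou}. The closest is that of Zhou and Gong \cite{Zhou}. It attains the optimal control-free evolution time with product states and product measurements of all $n$ qubits. The lower bounds of Refs.~\cite{Abbas,Zhou,Chen} do not limit the number of measured qubits.

Here we answer both questions for control-free experiments. With product inputs and a fixed number $\ell$ of measured qubits, we determine the logarithm of the number of shots up to a constant factor and an additive logarithmic term. For terms of high weight, the cost is exponential in $s$ for $\ell=2,3$, in $s^{1/2}$ for $\ell=4,5$, in $s^{1/3}$ for $\ell=6,7$, and so on. For $\ell=1$ it is exponential in the weight, even with two terms. We also give a polynomial algorithm that reads $O(\log s)$ qubits per shot, whatever the size of the system or of the terms. When $s$ is polynomial in $n$ and the weight is unrestricted, we show that this order cannot be reduced.

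\section{Dynamical equations for local readout}

Let $d=2^n$ and write $H=\sum_{P\ne I}h_PP$, where $P$ runs over Pauli strings. The \emph{weight} $|P|$ is the number of qubits on which $P$ acts. A bound $\|H\|\le\Lambda$ on the operator norm is known. We write $h(s)$ for the vector that keeps the $s$ largest coefficients of $h$ in modulus. Logarithms are to base 2.

A \emph{shot} prepares a product state, applies $e^{-iHt}$ for some $t\ge0$, and performs any finite-outcome measurement on at most $\ell$ qubits. The other qubits are discarded. The state, the time, the qubits and the measurement may depend on all earlier outcomes. There are no ancillas and no control during the evolution. Throughout,
\begin{equation}
D=\lfloor \ell/2\rfloor .
\end{equation}

The first-order response of an observable $M$ is $it\langle\psi|[H,M]|\psi\rangle$. For a term of high weight it is typically very weak. Let $\psi$ be a product state, let $M$ act on $\ell$ qubits with $\|M\|\le1$, and draw $P$ uniformly from $\{X,Y,Z\}^{\otimes n}$. Each unread qubit contributes one component of its Bloch vector as a factor, so
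\begin{equation}
\E_P|\langle\psi|[P,M]|\psi\rangle|^2\le4\cdot3^{\ell-n}.
\end{equation}
A strong first-order signal requires a preparation that matches $P$.

The second order has no such suppression. For Pauli strings $M$ and $P$, let $\chi_M(P)$ be $1$ if they commute and $-1$ otherwise. Since $\sum_Ph_P^2=\tr H^2/d\le\Lambda^2$, we can define a probability distribution by
\begin{equation}
w(P)=\frac{h_P^2}{\Lambda^2}\quad(P\ne I),\qquad w(I)=1-\sum_{P\ne I}w(P).
\end{equation}
Prepare $(I+M)/d$, which is a uniform mixture of product states, and measure $M\neq I$. The mean outcome is
\begin{equation}
f_M(t)=1-(\Lambda t)^2(1-\E_w\chi_M)+O(\Lambda^4t^4).
\label{second}
\end{equation}

Label $P$ by the string $x\in\{\pm1\}^{2n}$ of its signs $\chi_{X_i}(P)$ and $\chi_{Z_i}(P)$. A monomial $x^J=\prod_{j\in J}x_j$ then equals $\chi_M$ for some $M$ of weight at most $|J|$. Thus $\ell$-qubit readout gives the moments of $w$ up to degree $\ell$.

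\begin{lemma}\label{short}
Let $0<\theta<1$, $0<\epsilon\le\Lambda$ and $0<\delta<1/2$. Each of the following tasks can be done with failure probability at most $\delta$.

(a) Estimate a given moment $\E_wx^J$, $|J|\le\ell$, to within $\theta$, using $O(\theta^{-4}\log\delta^{-1})$ shots.

(b) Estimate a given $h_P$ to within $\epsilon$, using $O((\Lambda/\epsilon)^4\log\delta^{-1})$ single-qubit readouts.

(c) Estimate all $h_P$ with $|P|\le k$ to within $\epsilon$, using $O(9^kn(\Lambda/\epsilon)^4(n+\log\delta^{-1}))$ single-qubit readouts.
\end{lemma}

These estimates are standard, and appendix A proves them for completeness. Locating terms at second order and measuring them at first order is also the strategy of Refs.~\cite{Yu,Zhou}. Our problem is to locate them from moments of low degree only.

\section{Compressing the list of Hamiltonian terms}

It is known from population recovery and mixture learning that moments of degree $O(\log s)$ determine a distribution on $s$ strings \cite{WY,DST,CM}. Population recovery has also been applied to Pauli channels \cite{FO}. At lower degree the distribution need not be determined. We show that its heavy strings can nevertheless be confined to a list whose length does not depend on $n$. Each entry can then be tested by Lemma~\ref{short}(b).

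The idea is to compare two ranks. The moment matrix of a sparse distribution has low rank, while the monomials of low degree have high rank on any long list. Write $\binom r{\le D}=\sum_{i\le D}\binom ri$.

\begin{lemma}\label{rank}
If $\mathcal L\subseteq\{\pm1\}^j$ has at least $2^r$ points, with $r$ an integer, then at least $\binom r{\le D}$ monomials of degree at most $D$ are linearly independent on $\mathcal L$. They can be found in time $\poly(j,|\mathcal L|)$.
\end{lemma}

This bound is known from the generalized Hamming weights of Reed-Muller codes \cite{Wei,KS,BHL}. Appendix B gives a constructive proof.

The next lemma turns a mismatch of ranks into a deletion. Like subspace methods in signal processing \cite{Schmidt}, it uses the approximate kernel of a moment matrix. An integrality argument makes it stable without any assumption on the separation of the strings.

\begin{lemma}\label{prune}
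Let $R>K\ge1$ be integers and $\sigma=R^{-K/(R-K)}$. Let $\mu$ be a distribution on $\{\pm1\}^j$ with mass at least $1-\theta$ on some $K$ points. Suppose we are given points $y_1,\dots,y_R$ and sets $J_1,\dots,J_R$ for which the matrix $F_{ab}=y_b^{J_a}$ is nonsingular. From estimates of all $G_{ab}=\E_\mu x^{J_a}x^{J_b}$ to within $\theta$, one can find $b$ such that
\begin{equation}
\mu(y_b)\le3R^2\theta/\sigma^2 .
\end{equation}
\end{lemma}

The proof is in appendix B. We now describe the algorithm for $\ell\ge2$. Put $K=s+1$, choose an integer $R>K$, and set
\begin{equation}
\theta=\frac{\sigma^2\epsilon^2}{4R^2\Lambda^2},\qquad
r=\min\Big\{r':\binom{r'}{\le D}\ge R\Big\}.
\label{param}
\end{equation}
As in population recovery \cite{DRWY,WY}, we grow a list $\mathcal L$ of prefixes, starting from the empty string. For $j=1,\dots,2n$, do the following.

1. Extend every string of $\mathcal L$ by both signs.

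2. While $|\mathcal L|\ge2^r$, use Lemma~\ref{rank} and Gaussian elimination to select $R$ monomials of degree at most $D$ and $R$ strings of $\mathcal L$ with $F$ nonsingular. Measure $G$ for the marginal of $w$ on the first $j$ coordinates. Delete the string found by Lemma~\ref{prune}.

At the end, estimate $h_P$ for each $P\ne I$ in $\mathcal L$, and report zero for every other coefficient.

\section{Algorithm efficiency and optimality}

\begin{theorem}\label{alg}
Let $\ell\ge2$, $0<\epsilon\le\Lambda$ and $0<\delta<1/2$. Suppose that $\|H\|\le\Lambda$ and
\begin{equation}
\|h-h(s)\|_{2}\le\frac{\epsilon}{8(s+1)^2},
\label{tail}
\end{equation}
with no restriction on the weights. With $R=2s+2$ and probability at least $1-\delta$, the algorithm estimates every coefficient to within $\epsilon$ from
\begin{equation}
2^{D(2s+2)^{1/D}}\poly(n,s,\Lambda/\epsilon,\log\delta^{-1})
\end{equation}
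shots. The classical running time is polynomial in this bound, and neither polynomial depends on $\ell$.
\end{theorem}

\emph{Proof.} We first allow any $R>K$ and assume $\|h-h(s)\|_2^2\le\theta\Lambda^2$. The $s$ largest terms and the identity then carry mass at least $1-\theta$ under $w$. Hence every marginal of $w$ satisfies the hypothesis of Lemma~\ref{prune}. The entries of $G$ are moments of degree at most $2D\le\ell$, so Lemma~\ref{short}(a) supplies them.

Suppose that all estimates succeed. A deleted prefix has mass at most $3\epsilon^2/(4\Lambda^2)$, so every $P\neq I$ with that prefix has $|h_P|<\epsilon$. Reporting zero for it is correct. The surviving coefficients are estimated to within $\epsilon$ by Lemma~\ref{short}(b).

There are at most $2^r$ deletions for each $j$. We therefore estimate at most $2n2^rR^2$ moments and $2^r$ coefficients. Divide $\delta$ equally among them and use $r\le R$. The number of shots is at most
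\begin{equation}
2^r\poly(n,R,\theta^{-1},\log\delta^{-1}).
\label{count}
\end{equation}
Each deletion takes classical time polynomial in $n$, $R$, $2^r$ and $\theta^{-1}$.

For $R=2K$ we have $\sigma=1/R$, and the assumption on the tail becomes (\ref{tail}). Finally, $\binom rD\ge(r/D)^D$ for $r\ge D$ gives $r\le\lceil DR^{1/D}\rceil$. \hfill$\square$

The exponent $1/D$ is optimal. Let $T_\ell$ be the least number of shots with which some protocol estimates every coefficient to within $\epsilon$, with probability at least $2/3$, for every traceless $H$ of norm at most $\Lambda$ with at most $s$ terms of weight at most $k$. Our main result is the following.

\begin{theorem}\label{main}
Let $s\ge2$, $1\le k,\ell\le n$ and $0<\epsilon<\Lambda/s$. Then
\begin{align}
T_\ell&\ge\frac{2^{\min\{k,\,\frac12(s/2)^{1/D}\}-\ell}}{100s^2},\label{lower}\\
T_\ell&\le\min\{9^k,\,2^{D(2s+2)^{1/D}}\}\poly(n,s,\Lambda/\epsilon).\label{upper}
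\end{align}
For $\ell=1$, the expressions containing $1/D$ are read as $+\infty$.
\end{theorem}

Thus, for fixed $\ell$,
\begin{equation}
\log T_\ell=\Theta\big(\min\{k,s^{1/\lfloor\ell/2\rfloor}\}\big)\pm O\big(\log(ns\Lambda/\epsilon)\big).
\end{equation}
The upper bound is Theorem~\ref{alg} together with Lemma~\ref{short}(c). The lower bound is proved in the next section. For two-qubit readout we also obtain the constant in the exponent.

\begin{corollary}\label{two}
Under the hypotheses of Theorem~\ref{main}, if $s$ is a power of two and $k\ge s-1$, then
\begin{equation}
\frac{2^s}{800s}\le T_2\le2^{s+O(\sqrt{s\log s})}\poly(n,\Lambda/\epsilon).
\end{equation}
\end{corollary}

For the upper bound, take $R=K+\lceil\sqrt{K\log K}\rceil$ in (\ref{count}). Then $r=R-1$ and $\log\sigma^{-1}=O(\sqrt{s\log s})$. The lower bound follows below.

\section{Hamiltonians hidden from local readout}

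\subsection{Parity-check Hamiltonians}

Let $C$ be a binary linear code of length $n_0\le k$ and minimum distance greater than $\ell$. Assume that it contains the all-ones word and has redundancy $\rho\le\log s$. On the first $n_0$ qubits, define
\begin{equation}
\Pi=\sum_{c\in C}|c\rangle\langle c|=2^{-\rho}\sum_{v\in C^\perp}Z^v .
\end{equation}
For $u\in\{0,1\}^{n_0}$, let $P_u$ be the string with $X$ where $u_i=0$ and $Y$ where $u_i=1$. It flips every bit and so commutes with $\Pi$. The Hamiltonians
\begin{equation}
\pm H_u=\pm\Lambda P_u\Pi
\label{hard}
\end{equation}
have norm $\Lambda$. Their terms are the $2^\rho\le s$ strings $P_{u+v}$, $v\in C^\perp$, with coefficients of modulus $\Lambda2^{-\rho}>\epsilon$. For the even-weight code there are just two terms, which differ by exchanging $X$ and $Y$ on every site.

Any $\ell$ coordinates of a random word of $C^\perp$ are uniform. The moments in (\ref{second}) therefore do not depend on $u$. The following lemma shows that long evolutions and other preparations do not remove the difficulty. Averages over $u$ are uniform.

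\begin{lemma}\label{one}
For every shot there is a distribution $q$, independent of $u$, such that the outcome distribution under $\pm H_u$ is $q\pm\Delta_u$ and
\begin{equation}
\E_u\sum_y\frac{\Delta_u(y)^2}{q(y)}\le\frac1N,
\label{chi}
\end{equation}
with $N=2^{-\ell}|C|$.
\end{lemma}

Outcomes with $q(y)=0$ have $\Delta_u(y)=0$ and are omitted. The proof is in appendix C.

To pass to adaptive protocols we compare with a reference experiment, as in the hidden-Pauli lower bounds of Ref.~\cite{CCHL}. The next lemma is proved in appendix D.

\begin{lemma}\label{many}
Suppose every allowed shot has outcome distribution $q\pm\Delta_u$ under $\pm H_u$, with $q$ independent of $u$ and satisfying (\ref{chi}). Draw $u$ and the sign uniformly. After at most $N/100$ shots, no protocol guesses the sign with probability above $0.64$, even if it is then told $u$.
\end{lemma}

Once $u$ is known, an $\epsilon$-accurate estimate of the coefficient of $P_u$ reveals the sign. Hence
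\begin{equation}
T_\ell\ge2^{-\ell}|C|/100 .
\label{code}
\end{equation}

\subsection{BCH and Hamming codes}

For $D\ge1$, let $m=\lfloor\log(s/2)/D\rfloor$ and $n_1=\min\{k,2^m\}$. Label $n_1$ coordinates by distinct elements $\alpha\in\mathbb F_{2^m}$. Impose the checks $\sum_\alpha c_\alpha\alpha^i=0$ for $i=0$ and for odd $i<2D$. This is a shortened extended BCH code \cite{MS}, of redundancy at most $Dm+1\le\log s$. Squaring gives the checks for all $i\le2D$. By the Vandermonde determinant, the distance is at least $2D+2>\ell$. For $D=0$, use the even-weight code of length $n_1=k$.

If $n_1\le\log s$, the bound (\ref{lower}) is below one and is trivial. Otherwise the code has positive dimension at least $n_1-\log s$. By choosing all ones on an information set, we obtain a word of weight $n_0\ge n_1-\log s$. Let $C$ be the subcode supported inside the support of this word, restricted to that support.

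The code $C$ contains the all-ones word, has distance greater than $\ell$, and has redundancy at most $\log s$. Thus $|C|\ge2^{n_0}/s\ge2^{n_1}/s^2$. Since $2^m\ge\frac12(s/2)^{1/D}$, inequality (\ref{code}) gives (\ref{lower}). This completes the proof of Theorem~\ref{main}.

For Corollary~\ref{two} with $s\ge4$, use the Hamming code of length $s-1$. It has distance 3, contains the all-ones word, and has $|C|=2^{s-1}/s$. The case $s=2$ is trivial.

\section{Other preparations and other data}

\subsection{Entangled inputs}

Replacing the classical code by a quantum code gives a bound for all preparations.

\begin{theorem}\label{ent}
Under the hypotheses of Theorem~\ref{main}, allow each shot to start from an arbitrary state of the $n$ qubits. The number of shots is still at least
\begin{equation}
\frac{2^{\min\{k,\,\frac\ell9(s/2)^{1/\ell}\}-\ell}}{1200s}.
\end{equation}
\end{theorem}

The proof is in appendix E. Together with Theorem~\ref{alg}, it locates the threshold for efficient estimation.

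\begin{corollary}
Let $k=n$, $s=n^{\Theta(1)}$ and $s<\Lambda/\epsilon\le\poly(n)$. Then $\poly(n)$ shots suffice if and only if $\ell=\Omega(\log n)$. This holds both for product inputs and for arbitrary inputs.
\end{corollary}

\emph{Proof.} If $\ell=\Omega(\log n)$, apply Theorem~\ref{alg} with $D$ reduced, if necessary, to $\Theta(\log s)$. The exponent is then $O(\log s)$. If $\ell/\log n\to0$ along a subsequence, then $\ell(s/2)^{1/\ell}/\log s\to\infty$ along it. The bound of Theorem~\ref{ent} is then superpolynomial. \hfill$\square$

\subsection{Expectation values with bounded error}

In Ref.~\cite{Shabani} the data are expectation values with bounded error. Suppose a protocol adaptively requests $m'$ expectation values of $\ell$-qubit observables of norm at most one, each with an arbitrary error of size at most $\eta$. Whenever (\ref{chi}) holds, guessing the sign with probability $2/3$ requires
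\begin{equation}
m'\ge\eta^2N/3 .
\end{equation}

To see this, answer each request with its mean under $q$ whenever that answer is admissible. By Cauchy-Schwarz, this mean differs from the true value by at most $(\sum_y\Delta_u^2/q)^{1/2}$. By Markov's inequality, all $m'$ such answers are admissible for both signs, except with probability $m'/(N\eta^2)$ over $u$. The success probability is therefore at most $1/2+m'/(2N\eta^2)$.

The obstruction thus applies to any processing of few-body correlators that relies only on such error bounds. In particular, rescaling the linear system cannot remove it.

\subsection{A few polarized spins}

Theorems~\ref{alg} and \ref{main} also hold when preparation and readout exchange roles. In that setting, a set $S$ of at most $\ell$ qubits starts in any state $\varrho$, the others are maximally mixed, and all qubits are measured in a product basis $\{\psi_y\}$.

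For the upper bounds, the experiment of Lemma~\ref{short}(a) is already of this type. In (b) and (c), exchanging the prepared and the measured Pauli strings replaces $t$ by $-t$, which only changes the sign of the first-order signal.

For the lower bound, outcome $y$ has probability
\begin{equation}
2^{|S|-n}\langle\psi_y|e^{-iHt}(\varrho\otimes I)e^{iHt}|\psi_y\rangle .
\end{equation}
Up to its prefactor, this is the quantity studied in appendix C, with $E=\varrho$, $\psi=\psi_y$ and the sign of $H$ reversed. Inequality (\ref{point}) holds outcome by outcome and is unchanged by the prefactor, so (\ref{chi}) follows again.

\section{Outlook}

Without control, sparsity alone does not make a many-body Hamiltonian efficiently accessible to observables of fixed size. For product inputs, Theorem~\ref{main} gives the worst-case cost at every fixed size of readout. The hard examples have terms of high weight, and there is no such obstruction for constant $k$.

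Several points remain open. For $\ell>2$ our constants in the exponent do not match. The two bounds are governed by the sphere-packing volume $\binom r{\le D}$ and by the BCH construction, so closing the gap may require progress on codes of fixed distance. For entangled inputs we know only that the power of $s$ in the exponent lies between $1/\ell$ and $1/\lfloor\ell/2\rfloor$. Finally, our polynomial factors have high degree, and we have not optimized them or the tolerance (\ref{tail}).

\appendix

\section{Short-time estimates}

We prove Lemma~\ref{short}. Write $M(t)=e^{iHt}Me^{-iHt}$. For a Pauli string $M$, the $j$th derivative of $M(t)$ has norm at most $(2\Lambda)^j$.

(a) The function $f_M(t)=\tr(MM(t))/d$ is even, and $f_M(0)=1$. Since $[H,M]=2\sum_{\chi_M(P)=-1}h_PPM$,
\begin{equation}
f_M''(0)=-4\!\!\sum_{\chi_M(P)=-1}\!\!h_P^2=-2\Lambda^2(1-\E_w\chi_M).
\end{equation}
This proves (\ref{second}), with remainder at most $\frac23(\Lambda t)^4$. Take $(\Lambda t)^2=\theta/2$ and estimate $f_M(t)$ to within $\theta^2/4$. The moment then has error at most $\theta/3+\theta/2$. Hoeffding's inequality gives the number of shots.

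(b) Choose $M\in\{X_i,Z_i\}$ anticommuting with $P$. Then $W=iPM$ is a nonidentity Pauli string up to sign. Prepare $(I+W)/d$, a uniform mixture of product states, and measure $M$. The mean outcome is $\tr(WM(t))/d$, and
\begin{equation}
|\tr(WM(t))/d-2h_Pt|\le2\Lambda^2t^2 .
\end{equation}
Take $t=\epsilon/(2\Lambda^2)$ and estimate the mean to within $\epsilon t$.

(c) Prepare each qubit in one of the six Pauli eigenstates, independently and uniformly. As in classical shadows \cite{HKP},
\begin{equation}
\E\big[3^{|W|}\langle\psi|W|\psi\rangle\,|\psi\rangle\langle\psi|\big]=W/d .
\end{equation}
The outcome of $M$ multiplied by $3^{|W|}\langle\psi|W|\psi\rangle$ therefore has the same mean as in (b). It is bounded by $3^k$, because $|W|\le|P|$. Repeat for each of the $2n$ choices of $M$, and apply Hoeffding's inequality with a union bound over at most $4^n$ strings. \hfill$\square$

\section{Rank and deletion}

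\emph{Proof of Lemma~\ref{rank}.} We define a family $\mathcal F(\mathcal L)$ of subsets of $\{1,\dots,j\}$. It is empty if $\mathcal L$ is empty, and it is $\{\emptyset\}$ if $j=0$ and $\mathcal L$ is nonempty. Otherwise let $\mathcal L_\pm=\{y:(y,\pm1)\in\mathcal L\}$ and put
\begin{align}
\mathcal F(\mathcal L)={}&\mathcal F(\mathcal L_+\cup\mathcal L_-)\notag\\
&\cup\{J\cup\{j\}:J\in\mathcal F(\mathcal L_+\cap\mathcal L_-)\}.
\end{align}
By induction on $j$, this family has $|\mathcal L|$ members and is monotone in $\mathcal L$. Monotonicity implies, again by induction, that it is closed under taking subsets. Each level of the recursion has at most $|\mathcal L|$ nonempty calls, so the construction takes polynomial time.

The monomials indexed by $\mathcal F(\mathcal L)$ are independent on $\mathcal L$. Suppose a combination $p+x_jp'$ of them vanishes there. Then $p'$ vanishes on $\mathcal L_+\cap\mathcal L_-$, so $p'=0$ by induction. Now $p$ vanishes on $\mathcal L_+\cup\mathcal L_-$, so $p=0$.

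Let $\nu_i$ be the number of members of size $i$. The Kruskal-Katona theorem \cite{KK} implies that, for $i\le i'\le r$, a family closed under subsets with $\nu_{i'}\ge\binom r{i'}$ has $\nu_i\ge\binom ri$. The same conclusion is immediate if some member has size greater than $r$.

If $\nu_i\ge\binom ri$ for every $i\le D$, we are done. Otherwise the preceding facts give $\nu_{i'}\le\binom r{i'}$ for every $i'>D$. In that case
\begin{equation}
\sum_{i\le D}\nu_i\ge2^r-\sum_{i'>D}\binom r{i'}=\binom r{\le D}.
\end{equation}
This proves the lemma. \hfill$\square$

\emph{Proof of Lemma~\ref{prune}.} Let $\sigma_1\ge\dots\ge\sigma_R$ be the singular values of $F$. Its entries are $\pm1$, so $\sigma_1\le R$ and its determinant is a nonzero integer. Hence
\begin{equation}
1\le|\det F|\le R^K\sigma_{K+1}^{R-K},
\end{equation}
which gives $\sigma_{K+1}\ge\sigma$.

Put $v(x)=(x^{J_a})_{a\le R}$, so that $G=\E_\mu\,v(x)v(x)^T$ and $\|v(x)\|^2=R$. Dropping the mass outside the $K$ points shows that $G$ is within $R\theta$, in operator norm, of a positive semidefinite matrix of rank at most $K$. The symmetrized estimate $\tilde G$ satisfies $\|\tilde G-G\|\le R\theta$.

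Let $Q$ project onto the eigenvectors of $\tilde G$ for its $R-K$ smallest eigenvalues. By Weyl's inequality these eigenvalues are at most $2R\theta$. Thus $\|QGQ\|\le3R\theta$. Since $G\succeq\mu(y)v(y)v(y)^T$, every point $y$ satisfies
\begin{equation}
\mu(y)\|Qv(y)\|^2\le3R\theta .
\label{mass}
\end{equation}
On the other hand, $(I-Q)F$ has rank at most $K$, so $\|QF\|\ge\sigma_{K+1}\ge\sigma$. The longest column $Qv(y_b)$ of $QF$ has squared length at least $\sigma^2/R$. Choose this $b$ and apply (\ref{mass}). \hfill$\square$

\section{One shot from a product state}

We prove Lemma~\ref{one}. It suffices to treat pure inputs, since the random choice in a mixture can be included in the outcome. Since $H_u^2=\Lambda^2\Pi$,
\begin{gather}
e^{\mp iH_ut}\psi=a\mp ib_u,\notag\\
a=\psi-(1-\cos\Lambda t)\Pi\psi,\qquad b_u=\sin(\Lambda t)P_u\Pi\psi .
\end{gather}
An outcome with effect $E\succeq0$ has probability $q\pm\Delta_u$, where
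\begin{equation}
q=\langle a|E|a\rangle+\langle b_u|E|b_u\rangle,\quad
\Delta_u=2\,\mathrm{Im}\langle a|E|b_u\rangle .
\label{split}
\end{equation}

The qubits beyond the first $n_0$ stay in a known product state and can be absorbed into the measurement. So let $E$ act on $S\subseteq\{1,\dots,n_0\}$, with $|S|\le\ell$, and write $\psi=\phi\otimes\omega$ on $S$ and its complement. Let a bar denote the complement of a bit string, and let $\psi(x)=\langle x|\psi\rangle$. Then
\begin{equation}
b_u=i^{|u|}\sin(\Lambda t)\sum_{c\in C}(-1)^{u\cdot\bar c}\psi(\bar c)|c\rangle .
\label{bu}
\end{equation}

Write a codeword as $c=(g,z)$, with $g$ its part on $S$. Because the distance exceeds $|S|$, the string $z$ determines $g$. The sets $Z_g=\{z:(g,z)\in C\}$ are therefore disjoint. By linearity, the nonempty ones have a common size $N_0\ge2^{-\ell}|C|=N$. All sums over $g$ below run over nonempty $Z_g$. Define
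\begin{equation}
\gamma_g=\sum_{z\in Z_g}|\omega(z)|^2,\qquad
\gamma'_g=\sum_{z\in Z_g}|\omega(\bar z)|^2 .
\end{equation}

Distinct codewords differ outside $S$, so (\ref{bu}) has no cross terms under $E$:
\begin{equation}
\langle b_u|E|b_u\rangle=\sum_g\beta_g,\quad
\beta_g=\sin^2(\Lambda t)\,|\phi(\bar g)|^2\gamma_g'\langle g|E|g\rangle .
\end{equation}
In particular, $q$ does not depend on $u$.

For $z\in Z_g$, the component of $a$ along $|z\rangle$ is $\omega(z)a_g$, where $a_g=\phi-(1-\cos\Lambda t)\phi(g)|g\rangle$. The remaining strings $z$ contribute nonnegative terms, so
\begin{equation}
\langle a|E|a\rangle\ge\sum_g\alpha_g,\qquad
\alpha_g=\gamma_g\langle a_g|E|a_g\rangle .
\end{equation}

The signs $(-1)^{u\cdot\bar c}$ in (\ref{bu}) are orthonormal functions of $u$. Hence
\begin{align}
\E_u|\langle a|E|b_u\rangle|^2={}&\sin^2(\Lambda t)\sum_g|\phi(\bar g)|^2|\langle a_g|E|g\rangle|^2\notag\\
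&\times\sum_{z\in Z_g}|\omega(z)\omega(\bar z)|^2 .
\end{align}
Since $\omega$ is a product state, $|\omega(z)\omega(\bar z)|=\prod_i|\omega_i(0)\omega_i(1)|$ is the same for every $z$. By Cauchy-Schwarz,
\begin{align}
\sum_{z\in Z_g}|\omega(z)\omega(\bar z)|^2
&=\frac1{N_0}\Big(\sum_{z\in Z_g}|\omega(z)\omega(\bar z)|\Big)^2\notag\\
&\le\frac{\gamma_g\gamma_g'}{N_0}.
\end{align}
Also $|\langle a_g|E|g\rangle|^2\le\langle a_g|E|a_g\rangle\langle g|E|g\rangle$. Combining these bounds gives
\begin{equation}
\E_u\Delta_u^2\le\frac4{N}\sum_g\alpha_g\beta_g
\le\frac4N\langle a|E|a\rangle\langle b_u|E|b_u\rangle\le\frac{q^2}{N}.
\label{point}
\end{equation}
The numbers $q$ sum to one over the outcomes, being the average of the two outcome distributions. Dividing (\ref{point}) by $q$ and summing proves (\ref{chi}). \hfill$\square$

\section{From one shot to many}

We prove Lemma~\ref{many}. Let the protocol use $T\le N/100$ shots. Let $\mathbb Q$ be the law of its record, including its internal randomness, when each outcome is drawn from the corresponding $q$. This law depends on neither $u$ nor the sign. The likelihood ratio of the true record is
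\begin{equation}
L=\prod_{j=1}^T(1+\xi_j),\qquad \xi_j=\pm\frac{\Delta_{u,j}(y_j)}{q_j(y_j)} .
\end{equation}
For fixed $u$ and sign, the $\xi_j$ are martingale differences under $\mathbb Q$, because each $\Delta_{u,j}$ sums to zero. Under $\mathbb Q$ the choice of shot $j$ is independent of $u$, so (\ref{chi}) gives $\E_u\E_{\mathbb Q}\xi_j^2\le1/N$.

We always have
\begin{equation}
(1-L)_+\le\Big|\sum_j\xi_j\Big|+4\sum_j\xi_j^2 .
\end{equation}
This is immediate if $\sum_j\xi_j^2\ge1/4$. Otherwise every $|\xi_j|<1/2$, and $\ln(1+\xi)\ge\xi-\xi^2$ yields $L\ge1+\sum_j\xi_j-\sum_j\xi_j^2$.

The mean total variation distance between the true law and $\mathbb Q$ is thus
\begin{equation}
\E_u\E_{\mathbb Q}(1-L)_+\le\sqrt{T/N}+4T/N\le0.14 .
\end{equation}
Under $\mathbb Q$, any guess based on the record and on $u$ is correct with probability $1/2$. The true success probability is at most $0.64$. \hfill$\square$

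\section{Entangled inputs}

We prove Theorem~\ref{ent}. Put
\begin{equation}
n_0=\big\lfloor\min\{k,\tfrac\ell9(s/2)^{1/\ell}\}\big\rfloor,\quad
\rho=\lfloor\log s\rfloor,
\end{equation}
and $\kappa=n_0-\rho$. The bound is trivial unless $n_0>\ell$ and $\kappa\ge1$.

We use the quantum Gilbert-Varshamov argument \cite{CRSS}. Choose a uniformly random stabilizer group with $\rho$ independent generators on $n_0$ qubits. A fixed nonidentity Pauli string commutes with the whole group with probability
\begin{equation}
\frac{2^{2n_0-\rho}-1}{4^{n_0}-1}<2^{-\rho}.
\end{equation}
There are at most $(3en_0/\ell)^\ell\le s/2<2^\rho$ strings of weight at most $\ell$. Hence some group contains an anticommuting element for every nonidentity string among them.

Let $\Pi$ project onto its code space, and let $P_u$ run over representatives of the $4^\kappa-1$ nontrivial logical Pauli operators. Define $H_u$ by (\ref{hard}). It is traceless, has norm $\Lambda$, and has $2^\rho$ terms of weight at most $k$, with coefficients of modulus $\Lambda2^{-\rho}$.

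Equation (\ref{split}) holds for any input $\psi$. By the choice of the group, an effect $E$ on at most $\ell$ qubits satisfies $\Pi E\Pi=\Pi\otimes E'$, where $E'$ acts on the remaining $n-n_0$ qubits. This is the Knill-Laflamme condition \cite{KL}. It shows that $\langle b_u|E|b_u\rangle$, and hence $q$, does not depend on $u$.

For $v,v'$ in the range of $\Pi$, let $B$ be the partial trace of $|v'\rangle\langle v|$ over those remaining qubits. Orthogonality of the logical Pauli operators gives
\begin{equation}
\sum_u|\langle v|P_u|v'\rangle|^2\le2^\kappa\tr(B^\dagger B)\le2^\kappa\|v\|^2\|v'\|^2 .
\end{equation}
Take $v=\Pi Ea$ and $v'=\Pi\psi$. Since $\|Ea\|^2\le\|E\|\langle a|E|a\rangle\le\|E\|q$,
\begin{equation}
\E_u\Delta_u^2\le\frac{4\cdot2^\kappa}{4^\kappa-1}\|E\|q\le\frac{16}{3}2^{-\kappa}\|E\|q .
\end{equation}
The norms of the effects of a measurement on $\ell$ qubits sum to at most $2^\ell$. Thus (\ref{chi}) holds with $N=\frac3{16}2^{\kappa-\ell}$. By Lemma~\ref{many}, at least $2^{\kappa-\ell}/600$ shots are needed. The theorem follows from
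\begin{equation}
\kappa\ge\min\{k,\tfrac\ell9(s/2)^{1/\ell}\}-1-\log s .
\end{equation}
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Shabani} A. Shabani, M. Mohseni, S. Lloyd, R. L. Kosut, and H. Rabitz, \emph{Efficient estimation of nearly sparse many-body quantum Hamiltonians}, arXiv:1002.1330.
\bibitem{Tu} J. Tu, Y. Wang, S. Cheng, S. Xiao, and Z. Hou, \emph{Estimation of a sparse multi-qubit Hamiltonian via compressed sensing}, arXiv:2607.04669.
\bibitem{Zubida} A. Zubida, E. Yitzhaki, N. H. Lindner, and E. Bairey, arXiv:2108.08824.
\bibitem{Franca} D. Stilck Fran\c{c}a, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Nat. Commun. \textbf{15}, 311 (2024).
\bibitem{Ma} M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928.
\bibitem{Liu} S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei, \emph{Learning many-body Hamiltonians using a local probe}, arXiv:2610.02157.
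\bibitem{Yu} W. Yu, J. Sun, Z. Han, and X. Yuan, Quantum \textbf{7}, 1045 (2023).
\bibitem{Zhao} A. Zhao, arXiv:2410.21635.
\bibitem{Abbas} A. Abbas, N. Cerrato, F. Escudero Guti\'errez, D. Grinko, F. A. Mele, and P. Sinha, arXiv:2509.09813.
\bibitem{Zhou} T. Zhou and W. Gong, \emph{Optimal ansatz-free Hamiltonian learning in situ}, arXiv:2606.19486.
\bibitem{Chen} Z. Chen, J. Li, and J. Slote, arXiv:2509.20665.
\bibitem{WY} A. Wigderson and A. Yehudayoff, Mach. Learn. \textbf{102}, 29 (2016).
\bibitem{DST} A. De, M. Saks, and S. Tang, arXiv:1602.07616.
\bibitem{CM} S. Chen and A. Moitra, arXiv:1803.06521.
\bibitem{FO} S. T. Flammia and R. O'Donnell, Quantum \textbf{5}, 549 (2021).
\bibitem{Wei} V. K. Wei, IEEE Trans. Inf. Theory \textbf{37}, 1412 (1991).
\bibitem{KS} P. Keevash and B. Sudakov, SIAM J. Discrete Math. \textbf{18}, 713 (2005).
\bibitem{BHL} I. Ben-Eliezer, R. Hod, and S. Lovett, Comput. Complexity \textbf{21}, 63 (2012).
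\bibitem{Schmidt} R. O. Schmidt, IEEE Trans. Antennas Propag. \textbf{34}, 276 (1986).
\bibitem{DRWY} Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, in \emph{Proc. ITCS} (2012), p. 19.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, in \emph{Proc. FOCS} (2021), arXiv:2111.05881.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes} (North-Holland, 1977).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{KK} J. B. Kruskal, in \emph{Mathematical Optimization Techniques} (University of California Press, 1963), p. 251; G. O. H. Katona, in \emph{Theory of Graphs} (Academic Press, 1968), p. 187.
\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, Phys. Rev. Lett. \textbf{78}, 405 (1997).
\bibitem{KL} E. Knill and R. Laflamme, Phys. Rev. A \textbf{55}, 900 (1997).
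\end{thebibliography}
\end{document}
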